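\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Pc{\mathcal{P}}
\def\Xc{\mathcal{X}}
\def\Ec{\mathcal{E}}
\def\Lc{\mathcal{L}}
\def\Rc{\mathcal{R}}
\def\eps{\varepsilon}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sg}[1]{^{\langle #1\rangle}}

\title{Hypothesis Selection under the Wasserstein-$p$ Loss:\\ The Optimal Factors for Every Order and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
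This paper finds the optimal approximation factors for hypothesis selection under the Euclidean Wasserstein distance $W_p$, for every $p\in[1,\infty)$. The factor is $\max\{2,2^{p-1}\}^{1/p}$ if the learner may output any distribution, and $\max\{1+2^p,(1+3^p)/2\}^{1/p}$ if it must output one of the $M$ candidates. With $n$ samples from a set of diameter one, both are attained with an additive error of order $(\ln M/n)^{1/(2p)}$, whatever the dimension $d$. For any smaller factor, the best additive error is $n^{-1/\max\{d,2p\}+o(1)}$, the rate of the empirical measure, even with two candidates. The upper bounds rest on a sharp moment inequality whose extremal laws change at $p=2$. The lower bounds hide these laws from the learner by matching moments.
\end{abstract}

\section{Introduction}
Given candidate distributions $\nu_1,\dots,\nu_M$ and $n$ samples from an unknown distribution $\mu$, hypothesis selection asks for an estimate $\hat\mu$ that is nearly as close to $\mu$ as the best candidate. Nothing is assumed about $\mu$. One therefore seeks a guarantee of the form ``$\text{error}\le a\cdot\opt+\eps$,'' where $\opt$ is the error of the best candidate and $\eps$ is small regardless of the size of the domain. Under total variation, the smallest possible $a$ is $3$ for {\it proper} learners, which return a candidate, and $2$ for {\it improper} ones, which may return anything \cite{Yatracos85,CDSS14,BKM19}. The extension to other distances is raised in \cite{BKM19,BBEKM21}.

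We settle this problem for the Wasserstein distances $W_p$ on $\R^d$. These are natural losses for comparing generative models, whose laws are often singular to the data. The optimal improper and proper factors turn out to be
\begin{equation}\label{factors}
\alpha_p:=\begin{cases}2^{1/p},&1\le p\le2,\\ 2^{1-1/p},&p\ge2,\end{cases}
\qquad
\beta_p:=\begin{cases}(1+2^p)^{1/p},&1\le p\le2,\\ \big(\frac{1+3^p}{2}\big)^{1/p},&p\ge2.\end{cases}
\end{equation}
They equal $2$ and $3$ at $p=1$ and tend to these values as $p\to\infty$. For every order in between, they are strictly smaller.

To go below $2$ and $3$, one must give up the triangle inequality. We instead glue two transport plans along a candidate and estimate the cost of the glued plan directly. This leads to the quantity $\E|S+U-U'|^p$, where $U'$ is an independent copy of $U$ but $S$ may depend on $U$ arbitrarily. For $p=2$, it can be bounded by expanding the square. For other orders, the sharp bound (Theorem~\ref{thm:moment}) is the main technical step, and it needs different arguments on the two sides of $2$. When $p<2$, we prove it for an exponential surrogate of $|x|^p$ and integrate over scales (Lemma~\ref{lem:small}). When $p>2$, we center $U$ and majorize $|2y-u|^p$ by a function tangent to it along two lines (Lemmas~\ref{lem:pointwise} and \ref{lem:large}).

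The minimax theorem and Kantorovich duality turn the moment inequality into bounded test functions (Lemmas~\ref{lem:improper} and \ref{lem:proper}). Multiplicative weights, run on these functions with one sample per round, then attains \eqref{factors} with $\eps=O((\ln M/n)^{1/(2p)})$; see Theorem~\ref{thm:upper}.

For the converse, we realize the extremal laws of the moment inequality as selection problems on a line segment (Lemma~\ref{lem:gadget}). Many copies of the segment, with a small correction that matches moments, give instances that the sample cannot tell apart. Our main result, Theorem~\ref{thm:main}, combines the two directions. It gives the exponent of the best $\eps$ for {\it every} factor $a\ge1$, order $p$ and dimension $d$. When $d>2p$, this exponent jumps from $1/d$ to $1/(2p)$ exactly at \eqref{factors}.

We review earlier work in Section~\ref{subsec:related} and fix notation in Section~\ref{subsec:notation}. The problem is stated in Section~\ref{sec:prelim}, and the moment inequality is proved in Section~\ref{sec:moment}. Section~\ref{sec:upper} constructs the learners. Section~\ref{sec:lower} proves the lower bounds and the main theorem.

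\subsection{Related Selection Methods}\label{subsec:related}
Under total variation, Yatracos \cite{Yatracos85} obtained the factor $3$; see also \cite{DL01}. Bousquet, Kane and Moran \cite{BKM19} showed that it is optimal for proper learners and that improper learners attain $2$, which matches a lower bound from \cite{CDSS14}. The sample size needed for the factor $2$ was made nearly optimal in \cite{BBEKM21} and optimal in \cite{KST26,AACSSZ26}. From \cite{BKM19,BBEKM21} we take the idea of placing weights on the candidates and extracting test functions by the minimax theorem. Those two papers conclude with the triangle inequality, which is the step we replace.

The upper bounds of \cite{BKM19} extend to integral probability metrics, and hence to $W_1$. Baraud \cite{Baraud21} develops robust tests for several losses, $W_1$ among them. For $p>1$, $W_p$ is not an integral probability metric. Pairwise $W_2$ tests built from Kantorovich potentials appear as a tool in \cite{Score26}. We know of no published result that gives dimension-free factors below $2$ and $3$, or matching lower bounds, for $p>1$.

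\subsection{Notation}\label{subsec:notation}
Let $|\cdot|$ be the Euclidean norm and $K$ the closed ball of diameter one centered at the origin of $\R^d$. Other bounded domains are covered by scaling. We write $\Pc(\Xc)$ for the probability measures on $\Xc$ and $\Gamma(\mu,\nu)$ for the transport plans with marginals $\mu$ and $\nu$. A {\it prior} is a finitely supported probability measure on $\Pc(\Xc)$. For $x\in\R$ and $s>0$, set $x\sg{s}:=\operatorname{sgn}(x)|x|^s$ and $x_+:=\max\{x,0\}$.

\section{Preliminaries}\label{sec:prelim}
For $p\ge1$, the Wasserstein distance of order $p$ is the metric
\[
W_p(\mu,\nu):=\min_{\gamma\in\Gamma(\mu,\nu)}\Big(\int|x-y|^p\,d\gamma(x,y)\Big)^{1/p}.
\]
As plans can be averaged, $W_p^p$ is jointly convex. On the real line, with $Q_\mu$ the quantile function of $\mu$, we have \cite[Chapter 2]{Santambrogio15}
\begin{equation}\label{quantile}
W_p^p(\mu,\nu)=\int_0^1|Q_\mu(t)-Q_\nu(t)|^p\,dt.
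\end{equation}

\begin{remark}\label{rem:empirical}
Let $\mu_n$ be the empirical measure of $n$ samples from $\mu\in\Pc(K)$. By \cite[Theorem 1]{FG15}, $\E W_p^p(\mu,\mu_n)\le C_{p,d}\,n^{-p/\max\{d,2p\}}\ln(n+1)$.
\end{remark}

\subsection{Problem Formulation}
Fix $p\ge1$ and $M\ge2$. The candidates $\nu_1,\dots,\nu_M\in\Pc(K)$ are known and need not be distinct. A {\it learner} is a measurable, possibly randomized, map from i.i.d.\ samples $Z_1,\dots,Z_n\sim\mu$ to a measure $\hat\mu\in\Pc(K)$. It is {\it proper} if $\hat\mu$ is always a candidate. Set $\opt:=\min_iW_p(\mu,\nu_i)$.

\begin{definition}\label{def:remainder}
For $a\ge1$, let $\Rc^{\rm imp}_{n,d}(a)$ (resp.\ $\Rc^{\rm pr}_{n,d}(a)$) be the infimum of all $\eps\ge0$ such that every list of $M$ candidates admits a learner (resp.\ a proper learner) with
\[
\P\big(W_p(\mu,\hat\mu)\le a\cdot\opt+\eps\big)\ge2/3\qquad\forall\mu\in\Pc(K).
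\]
\end{definition}

We look for the smallest $a$ at which these remainders vanish as $n\to\infty$, uniformly in $d$, and for their rates on either side of that value. There are three obstacles.
\begin{itemize}
\item[(a)] Replacing $\mu$ by $\mu_n$ costs $n^{-1/d}$ in high dimension. We can only afford the averages of a limited number of test functions.
\item[(b)] Such averages certify {\it lower} bounds on the convex functions $\mu\mapsto W_p^p(\mu,\nu_i)$. We need an {\it upper} bound on $W_p^p(\mu,\hat\mu)$, and converting one into the other by the triangle inequality loses the sharp factors.
\item[(c)] Displacements along a transport plan are neither symmetric nor centered. For $p\ne2$, they have no orthogonality to exploit either.
\end{itemize}
We deal with (c) first.

\section{A Sharp Moment Inequality in $\R^d$}\label{sec:moment}
In this section, $(U,S)$ is a random pair taking finitely many values and $(U',S')$ is an independent copy. We begin on the real line. For orders below $2$, consider
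\[
\eta(x):=e^{-|x|}-1+|x|\quad\text{and}\quad g(x):=\eta'(x)=\operatorname{sgn}(x)(1-e^{-|x|}).
\]

\begin{lemma}\label{lem:small}
For real $U$ and $S$, we have $\E\eta(U-U')\le2\E\eta(U)$ and
\[
\E\eta(S+U-U')\le\E\eta(U)+\tfrac12\E\eta(2U)+\tfrac12\E\eta(2S).
\]
\end{lemma}

\begin{proof}
As $\eta''(x)=e^{-|x|}$, we have $\eta(v)+\eta(u)-\eta(v-u)=\int_0^v\int_0^ue^{-|x-y|}\,dy\,dx$. If $uv\le0$, this equals $g(v)g(u)$. For $x,y\ge0$, we have $e^{-|x-y|}=e^{-x-y}e^{2\min\{x,y\}}\ge e^{-x-y}(1+2g(x)g(y))$. Integrating, and using symmetry when $u,v\le0$, we obtain
\begin{equation}\label{eta1}
\eta(v-u)\le\eta(v)+\eta(u)-g(v)g(u)-\tfrac12\big(g(v)g(u)\big)_+^2\qquad\forall u,v\in\R.
\end{equation}
The first claim follows, since $\E[g(U)g(U')]\ge0$. Moreover, \eqref{eta1} and the identity $\frac12\eta(2u)=\eta(u)+\frac12g(u)^2$ give
\begin{equation}\label{eta2}
\eta(u+s)\le\eta(u)+\eta(s)+g(u)g(s)=\tfrac12\eta(2u)+\tfrac12\eta(2s)-\tfrac12\big(g(u)-g(s)\big)^2.
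\end{equation}

Set $V:=U+S$, $\Theta:=g(U)\sg2\mathbf 1_{\{US\ge0\}}$ and $R:=2g(U)-g(V)-\Theta$. We claim that
\begin{equation}\label{R}
\big(g(V)g(U')\big)_+^2\ge\Theta\Theta'\quad\text{and}\quad|R|\le\tfrac32|g(U)-g(S)|.
\end{equation}
If $\Theta\Theta'>0$, then $V$, $U$ and $U'$ share a sign and $|V|\ge|U|$. This proves the first part. For the second, symmetry leaves two cases. If $U,S\ge0$, then $g(V)=g(U)+g(S)-g(U)g(S)$, so that $R=(g(U)-g(S))(1-g(U))$. If $U>0>S$, then $S<V<U$ gives $0\le R\le2g(U)+|g(S)|$. In addition, $g(U)-g(V)=\int_V^Ue^{-|x|}dx\le2|g(S)|$ gives $R\le g(U)+2|g(S)|$. The average of these two bounds is the desired one.

Let $m_1,m_2,m_3$ be the means of $g(V),\Theta,R$, so that $2\E g(U)=m_1+m_2+m_3$. By \eqref{eta1} and \eqref{R},
\begin{align*}
\E\eta(V-U')-\E\eta(V)-\E\eta(U)&\le-\tfrac12\big(m_1^2+m_1m_2+m_2^2+m_1m_3\big)\\
&\le-\tfrac12\big(\tfrac34m_1^2+m_1m_3\big)\le\tfrac16m_3^2\le\tfrac38\E\big(g(U)-g(S)\big)^2.
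\end{align*}
Bounding $\E\eta(V)$ by \eqref{eta2} completes the proof.
\end{proof}

For orders above $2$, we use a pointwise inequality that is an equality on the lines $y=\pm u$. Given $p>2$, set $r:=p/2$, $q:=p-2$, $k:=3^q$, and
\[
A:=3k+1,\qquad B:=\frac{3k-1}2,\qquad C:=6k-2+\frac{3(k-1)}q,\qquad D:=\frac{3r(k-1)}q.
\]

\begin{lemma}\label{lem:pointwise}
For any $p>2$ and $y,u\in\R$,
\[
|2y-u|^p\le A|y|^p+B|u|^p-C\,y\sg ru\sg r+D\,y\,u\sg{p-1}.
\]
\end{lemma}

\begin{proof}
By homogeneity, symmetry and continuity, we may take $u=-1$. We must then show that
\[
F(y):=A|y|^p+B+Cy\sg r-Dy-|2y+1|^p\ge0\qquad\forall y\in\R.
\]
Note that $C-D=4+\frac92(k-1)$, $rC-D=p(3k-1)$ and $D(r-1)/r=\frac32(k-1)$. The first two identities give $F(\pm1)=F'(\pm1)=0$.

Put $\lambda:=q/(k-1)$. We will use
\begin{equation}\label{elementary}
\tfrac34-\tfrac q2\le\lambda\le1\qquad\text{and}\qquad t^q-1\le(k-1)\log_3t\quad\text{for }1\le t\le3.
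\end{equation}
The first part follows from $1-\frac x2\le\frac x{e^x-1}\le1$ at $x=q\ln3$, together with $1<\ln3<\frac87$. The second is the convexity of $s\mapsto k^s$ on $[0,1]$. We also have $\log_32\le\frac34$.

\smallskip\noindent{\it Case 1: $|y|\ge1$.} With $w:=1/y$, we compute $F''(y)=p(p-1)|y|^q\,\Psi(w)$, where
\[
\Psi(w):=A+c\,w\sg r-4(2+w)^q,\qquad c:=\frac{Cq}{4(q+1)}=(k-1)\frac{6q+4\lambda+3}{4(q+1)}.
\]
By \eqref{elementary}, $k-1\le c\le\frac74(k-1)$. For $w\in[-1,0]$, \eqref{elementary} and $\ln(2+w)\le\ln2-|w|/2$ yield
\[
\frac{\Psi(w)}{k-1}\ge3-\frac74|w|-4\log_32+\frac{2|w|}{\ln3}\ge0.
\]
For $w\in[0,1]$, we use $3\sqrt t\le2+t\le3$ on $[0,1]$ to get
\[
k-(2+w)^q=\int_w^1q(2+t)^{q-1}dt\ge\frac{qk}3\int_w^1t^{r-1}dt=\frac{qk}{3r}(1-w^r)\ge\frac{k-1}4(1-w^r).
\]
The last step holds because $qk/(k-1)=\lambda+q\ge\frac34r$. Hence $4(2+w)^q\le A+(k-1)w^r$, and again $\Psi(w)\ge0$. Thus $F$ is convex on $(-\infty,-1]$ and on $[1,\infty)$. As it has double zeros at $\pm1$, it is nonnegative there.

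\smallskip\noindent{\it Case 2: $0<y\le1$.} Put $z:=y^{-r}\ge1$ and
\[
G(z):=z^2F(y)=A+Bz^2+Cz-Dz^{2-1/r}-(2+z^{1/r})^p.
\]
Then $G(1)=G'(1)=0$, and differentiating twice gives
\[
\tfrac12G''(z)=1+\tfrac32(k-1)\Big(1-\frac{p-1}py\Big)-T(y),\qquad T(y):=(1+2y)^q\Big(1-\frac{qy}r\Big).
\]
Since $T'(y)=\frac qr(p-1)(1+2y)^{q-1}(1-2y)$, the maximum of $T$ is at $y=\frac12$. By \eqref{elementary},
\[
T(y)\le\frac{2^q}r\le1+\frac{2^q-1}r\le1+\frac{3(k-1)}{2p}.
\]
As $y\le1$, it follows that $G''\ge0$, and so $G\ge0$.

\smallskip\noindent{\it Case 3: $-1\le y\le0$.} Put $t:=-y$ and $z:=t^r$. The tangent to the convex function $z^{-(r-1)/r}$ at $1$ shows that $t\ge z+\frac{r-1}rz(1-z)$. Inserting this into the term $Dt$ gives
\[
F(y)\ge(2z-1)^2+\tfrac32(k-1)(1-z)^2-|2t-1|^p.
\]
If $t\le\frac12$, then $|2t-1|^p\le(1-2t)^2\le(1-2z)^2$ and we are done. Otherwise, set $P:=(2t-1)^r$. The second difference $H:=P-2z+1$ equals $r(r-1)(1-t)^2\xi^{r-2}$ for some $\xi\in[2t-1,1]$. We have $P\xi^{r-2}\le(2t-1)^{r-1}\le t^{2r-2}$ and $1-z\ge rt^{r-1}(1-t)$. Therefore,
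\[
P^2-(2z-1)^2=P^2-(P-H)^2\le2PH\le\frac{2(r-1)}r(1-z)^2\le q(1-z)^2\le(k-1)(1-z)^2,
\]
and $F(y)\ge0$ follows.
\end{proof}

The last term in Lemma~\ref{lem:pointwise} is what makes tangency along both lines possible. It costs nothing in expectation, because a translation of $U$ removes it.

\begin{lemma}\label{lem:large}
For any $p>2$ and real $U$ and $S$,
\[
\E|S+U-U'|^p\le3^{p-1}\E|U|^p+\tfrac12(3^{p-1}+1)\E|S|^p.
\]
\end{lemma}

\begin{proof}
Translating $U$ does not change the left-hand side. We may thus assume that the convex function $v\mapsto\E|v-U'|^p$ is minimized at $0$. Then $\E U\sg{p-1}=0$, and this function is nondecreasing in $|v|$ on each half-line.

Let $Y_0:=(U+S)/2$. If $Y_0\sg r$ lies between $0$ and $U\sg r/2$, define $Y$ by $Y\sg r:=U\sg r/2$. Otherwise, set $Y:=Y_0$. By the monotonicity just noted, $\E|S+U-U'|^p\le\E|2Y-U'|^p$. We claim that
\begin{equation}\label{Y}
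|2Y\sg r-U\sg r|\le|S|^r.
\end{equation}
By symmetry, assume $U\ge0$. In the first case of the definition, the left-hand side is zero. If $Y_0\sg r>U^r/2$, then \eqref{Y} is the convexity inequality $2|Y_0|^r\le U^r+|S|^r$. If $Y_0<0$, then $|S|=2|Y_0|+U$, so that $|S|^r\ge2|Y_0|^r+U^r$.

Since $(k-1)/q\le k\ln3\le2k$, we have $0\le C\le4A$. Hence
\[
-C\,\E Y\sg r\,\E U\sg r\le\tfrac C4\big(\E Y\sg r-\E U\sg r\big)^2\le A\,\E\big(Y\sg r-U\sg r\big)^2.
\]
Applying Lemma~\ref{lem:pointwise} to the independent pair $(Y,U')$, we get
\begin{align*}
\E|2Y-U'|^p&\le A\,\E\Big[|Y|^p+\big(Y\sg r-U\sg r\big)^2\Big]+B\,\E|U|^p\\
&=\big(\tfrac A2+B\big)\E|U|^p+\tfrac A2\,\E\big(2Y\sg r-U\sg r\big)^2.
\end{align*}
The result follows from \eqref{Y}, as $\frac A2+B=3^{p-1}$ and $A=3^{p-1}+1$.
\end{proof}

\begin{theorem}\label{thm:moment}
Let $p\ge1$. Set $b_p:=2^{p-1}$ if $p\le2$, and $b_p:=\frac12(3^{p-1}+1)$ if $p\ge2$. For $\R^d$-valued $U$ and $S$,
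\begin{align}
\E|U-U'|^p&\le\alpha_p^p\,\E|U|^p,\label{two}\\
\E|S+U-U'|^p&\le(\beta_p^p-b_p)\,\E|U|^p+b_p\,\E|S|^p.\label{three}
\end{align}
\end{theorem}

\begin{proof}
Up to a constant factor, $|v|^p$ is the average of $|\theta\cdot v|^p$ over unit vectors $\theta$. It thus suffices to treat $d=1$. For $1<p<2$, the integral $\int_0^\infty\eta(tx)t^{-1-p}dt$ converges and is a positive multiple of $|x|^p$. Applying Lemma~\ref{lem:small} to $(tU,tS)$ and integrating gives both claims. The cases $p=1,2$ follow by continuity.

For $p>2$, \eqref{three} is Lemma~\ref{lem:large}. Also, $|u-u'|^r\le2^{r-1}|u\sg r-(u')\sg r|$, by superadditivity if $uu'\ge0$ and by convexity otherwise. Squaring yields $\E|U-U'|^p\le2^{p-1}\operatorname{Var}(U\sg r)$, which implies \eqref{two}.
\end{proof}

\begin{remark}
Inequality \eqref{two} is known; see \cite{NO20} and the references there. For {\it symmetric} $U$, \eqref{three} follows from the inequalities of Clarkson and Hanner \cite{Hanner56}. Our application offers no such symmetry, and interpolation between $p=2$ and $p=\infty$ is not sharp: at $p=4$ it gives $45$ in place of $\beta_4^4=41$.
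\end{remark}

\section{Attaining the Factors \eqref{factors}}\label{sec:upper}
Until the last step of this section, all measures are supported on a finite set $\Xc\subset K$. Fix $\kappa\ge2$. For two plans $\gamma$ and $\sigma$ with the same first marginal $\nu_i$, define
\[
\Lc(\gamma,\sigma):=\int c_\sigma\,d\gamma,\qquad c_\sigma(x,z):=\sum_{y\in\Xc}\frac{\sigma(x,y)}{\nu_i(x)}|z-y|^p-\kappa|z-x|^p\in[-\kappa,1],
\]
where $x$ ranges over the support of $\nu_i$. The form $\Lc$ is affine in each argument.

Draw $X\sim\nu_i$, and then draw $Z'$ and $Y$ independently given $X$, with $(X,Z')\sim\gamma$ and $(X,Y)\sim\sigma$. This kind of gluing underlies the generalized geodesics of \cite[Section 9.2]{AGS08}. It gives
\begin{equation}\label{glue}
\Lc(\gamma,\sigma)=\E|Z'-Y|^p-\kappa\,\E|Z'-X|^p.
\end{equation}
In particular, if $\gamma\in\Gamma(\nu_i,\mu)$ is optimal and $\sigma\in\Gamma(\nu_i,\nu)$ is arbitrary, then
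\begin{equation}\label{excess}
W_p^p(\mu,\nu)-\kappa W_p^p(\mu,\nu_i)\le\Lc(\gamma,\sigma)\le\Phi_\sigma(\mu):=\max_{\gamma'\in\Gamma(\nu_i,\mu)}\Lc(\gamma',\sigma).
\end{equation}
The function $\Phi_\sigma$ is {\it concave}, so test functions can bound it from above. This removes obstacle (b). The test functions come from the dual of a barycenter problem, as in \cite{AC11}. Below, {\it weights} are strictly positive and sum to one.

\begin{lemma}\label{lem:dual}
Let $(w_e)_{e\in\Ec}$ be finitely many weights, and let each $\sigma_e$ be a plan whose first marginal $\nu^e$ is a candidate. There exist $\varphi_e:\Xc\to[-\kappa,\kappa+2]$ such that
\[
\Phi_{\sigma_e}(\mu)\le\int\varphi_e\,d\mu\quad\forall e\in\Ec,\ \mu\in\Pc(\Xc),\qquad\text{and}\qquad\sum_ew_e\varphi_e\le v:=\max_{\rho\in\Pc(\Xc)}\sum_ew_e\Phi_{\sigma_e}(\rho).
\]
\end{lemma}

\begin{proof}
The number $v$ is the value of a linear program in $\rho$ and $\gamma_e\in\Gamma(\nu^e,\rho)$. Its dual minimizes $\sum_ew_e\int\psi_e\,d\nu^e+\max_z\sum_ew_e\varphi_e(z)$ subject to $\psi_e(x)+\varphi_e(z)\ge c_{\sigma_e}(x,z)$. Take a dual solution. Shift constants between $\psi_e$ and $\varphi_e$ so that $\int\psi_e\,d\nu^e=0$, and then lower $\varphi_e(z)$ to $\max_x\{c_{\sigma_e}(x,z)-\psi_e(x)\}$. Both displayed inequalities now hold.

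Taking $\mu=\delta_z$ shows that $\varphi_e\ge-\kappa$. At a maximizer $\rho$, the two inequalities force $\int\varphi_e\,d\rho=\Phi_{\sigma_e}(\rho)\le1$ for every $e$. As $\varphi_e$ oscillates by at most $\kappa+1$, we get $\varphi_e\le\kappa+2$.
\end{proof}

For the improper learner, we take $\kappa=\alpha_p^p$ and $\Ec=\{1,\dots,M\}$.

\begin{lemma}\label{lem:improper}
Let $\kappa=\alpha_p^p$. For any weights $(w_i)$, there exist $\rho\in\Pc(\Xc)$ and $f_i:\Xc\to[-3\kappa,3\kappa]$ such that $\sum_iw_if_i\le0$ and
\[
W_p^p(\mu,\rho)-\kappa W_p^p(\mu,\nu_i)\le\int f_i\,d\mu\qquad\forall i,\ \forall\mu\in\Pc(\Xc).
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the polytope of tuples $(\gamma_i)$ of plans with first marginals $\nu_i$ and a common second marginal. By \eqref{glue} and \eqref{two}, applied conditionally on $X$, we have $\Lc(\gamma_i,\gamma_i)\le0$. The minimax theorem then gives
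\[
\min_{\sigma\in\mathcal C}\max_{\gamma\in\mathcal C}\sum_iw_i\Lc(\gamma_i,\sigma_i)=\max_{\gamma\in\mathcal C}\min_{\sigma\in\mathcal C}\sum_iw_i\Lc(\gamma_i,\sigma_i)\le0.
\]
Take a minimizer $\sigma$ on the left and let $\rho$ be its second marginal. Lemma~\ref{lem:dual} applies with $v\le0$, and $f_i:=\varphi_i$ has the required properties by \eqref{excess}.
\end{proof}

For the proper learner, we take $\kappa=\beta_p^p$ and $\Ec=\{1,\dots,M\}^2$. Define
\begin{equation}\label{G}
G_{ij}(\rho):=\min_{\sigma\in\Gamma(\nu_i,\nu_j)}\Phi_\sigma(\rho)=\max_{\gamma\in\Gamma(\nu_i,\rho)}\ \min_{\sigma\in\Gamma(\nu_i,\nu_j)}\Lc(\gamma,\sigma),
\end{equation}
where the equality is again the minimax theorem. Each $G_{ij}$ is concave and takes values in $[-\kappa,1]$.

\begin{lemma}\label{lem:proper}
Let $\kappa=\beta_p^p$.
\begin{itemize}
\item[(i)] If $\nu_j$ is a candidate closest to $\rho$ under $W_p$, then $G_{ij}(\rho)\le0$ for all $i$.
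\item[(ii)] For any weights $(w_{ij})$, there exist $\rho\in\Pc(\Xc)$ and $f_{ij}:\Xc\to[-3\kappa,3\kappa]$ such that $\sum_{i,j}w_{ij}f_{ij}\le0$ and $G_{ij}(\mu)-G_{ij}(\rho)\le\int f_{ij}\,d\mu$ for all $i,j$ and $\mu\in\Pc(\Xc)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given $\gamma\in\Gamma(\nu_i,\rho)$, construct $(X,Z,Y)$ such that $(X,Z)\sim\gamma$ and $(Z,Y)$ is an optimal coupling of $\rho$ and $\nu_j$. Let $\sigma$ be the law of $(X,Y)$. Let $Z'$ be a copy of $Z$ drawn independently of $(Z,Y)$ given $X$. With $U:=Z-X$, $U':=Z'-X$ and $S:=Y-Z$, we have $Y-Z'=S+U-U'$ and
\[
\E|S|^p=W_p^p(\rho,\nu_j)\le W_p^p(\rho,\nu_i)\le\E|U|^p.
\]
Applying \eqref{three} conditionally on $X$ and then averaging, we obtain $\E|Y-Z'|^p\le\kappa\,\E|U|^p$. That is, $\Lc(\gamma,\sigma)\le0$. As $\gamma$ is arbitrary, \eqref{G} gives the claim.

(ii) Let $\gamma=(\gamma_{ij})$ range over tuples of plans with first marginals $\nu_i$ and a common second marginal, and let $\sigma_{ij}$ range over $\Gamma(\nu_i,\nu_j)$. By the minimax theorem and \eqref{G},
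\[
\min_\sigma\max_\gamma\sum_{i,j}w_{ij}\Lc(\gamma_{ij},\sigma_{ij})=\max_\rho\sum_{i,j}w_{ij}G_{ij}(\rho).
\]
Apply Lemma~\ref{lem:dual} to a minimizer $\sigma$ on the left, and let $\rho$ be a maximizer on the right. Then $f_{ij}:=\varphi_{ij}-G_{ij}(\rho)$ works, because $G_{ij}\le\Phi_{\sigma_{ij}}$.
\end{proof}

\subsection{A Multiplicative-Weights Scheme}
Algorithm~\ref{alg} uses a fresh sample in each round, which removes obstacle (a). Its weight update is the Prod rule of \cite{CMS07}.

\begin{algorithm}
\caption{Hypothesis selection under $W_p$}\label{alg}
\begin{algorithmic}
\Require Candidates $\nu_1,\dots,\nu_M$, samples $Z_1,\dots,Z_n$, step size $\lambda\in(0,\frac12]$.
\State $\omega_e\gets1$ for all $e\in\Ec$
\For{$t=1,\dots,n$}
\State Get $\rho_t$ and $(f_{t,e})_{e\in\Ec}$ from Lemma~\ref{lem:improper} (resp.\ Lemma~\ref{lem:proper} (ii)) with $w\propto\omega$
\State $\omega_e\gets\omega_e\big(1+\lambda f_{t,e}(Z_t)/(3\kappa)\big)$ for all $e\in\Ec$
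\EndFor
\State Output $\bar\rho:=\frac1n\sum_t\rho_t$ (resp.\ a candidate closest to $\bar\rho$)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $p\ge1$, $\delta\in(0,1)$ and $\nu_1,\dots,\nu_M\in\Pc(K)$. For $a=\alpha_p$ there is a learner, and for $a=\beta_p$ a proper learner, such that for every $\mu\in\Pc(K)$, with probability at least $1-\delta$,
\[
W_p(\mu,\hat\mu)\le a\cdot\opt+50\Big(\frac{\ln(M/\delta)}n\Big)^{1/(2p)}.
\]
\end{theorem}

\begin{proof}
Set $\eps:=(\ln(M/\delta)/n)^{1/(2p)}$ and $\lambda:=\sqrt{\ln(|\Ec|/\delta)/n}\le\sqrt2\,\eps^p$. If $\lambda>\frac12$, then $50\eps>1$ and there is nothing to prove.

Suppose first that all measures are supported on a known finite set $\Xc$, and run Algorithm~\ref{alg}. Since $\sum_ew_ef_{t,e}\le0$, the total $\sum_e\omega_e$ never increases. Each final $\omega_e$ is thus at most $|\Ec|$. As $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we deduce that
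\[
\frac1n\sum_tf_{t,e}(Z_t)\le3\kappa\Big(\frac{\ln|\Ec|}{\lambda n}+\lambda\Big)\le6\kappa\lambda.
\]
The function $f_{t,e}$ depends only on $Z_1,\dots,Z_{t-1}$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta$,
\[
\frac1n\sum_t\int f_{t,e}\,d\mu\le6\kappa\lambda+3\sqrt2\,\kappa\lambda\le16\kappa\eps^p\qquad\forall e\in\Ec.
\]
Work on this event and let $\nu_i$ attain $\opt$. In the improper case, Lemma~\ref{lem:improper} and the convexity of $W_p^p$ give $W_p^p(\mu,\bar\rho)\le\kappa\opt^p+16\kappa\eps^p$. In the proper case, let $\nu_j$ be the output. By \eqref{excess}, Lemma~\ref{lem:proper} and the concavity of $G_{ij}$,
\[
W_p^p(\mu,\nu_j)-\kappa\opt^p\le G_{ij}(\mu)\le\frac1n\sum_tG_{ij}(\rho_t)+16\kappa\eps^p\le G_{ij}(\bar\rho)+16\kappa\eps^p\le16\kappa\eps^p.
\]
As $\kappa=a^p\le3^p$, taking $p$-th roots yields $W_p(\mu,\hat\mu)\le a\cdot\opt+48\eps$ in both cases.

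In general, round the samples and the candidates to a finite $\frac\eps4$-net $\Xc$ of $K$, and let the proper learner return the original candidate with the selected index. Rounding moves each measure by at most $\frac\eps4$ under $W_p$. It therefore adds at most $(2+2a)\frac\eps4\le2\eps$ to the error.
\end{proof}

\begin{remark}
For an infinite class of models, apply Theorem~\ref{thm:upper} to an $\eps$-net under $W_p$. If the net has $M$ elements, $O(\eps^{-2p}\ln(M/\delta))$ samples give the factors \eqref{factors} with additive error $O(\eps)$. For a generator that is Lipschitz in $P$ bounded parameters, $\ln M$ is of order $P$ up to a logarithm.
\end{remark}

\section{Ruling Out Smaller Factors}\label{sec:lower}
We first build a hard problem on a segment, in which {\it one} sample carries no information.

\begin{lemma}\label{lem:gadget}
For any $p\ge1$ and $\eps>0$, there exist $\ell,c>0$, a finite set $T\subset[0,\ell]$, measures $\zeta_1,\zeta_2\in\Pc(T)$, and priors $\Pi_1,\Pi_2$ on $\Pc(T)$ with the same mean measure, such that $r_b(\nu):=\int W_p^p(\rho,\nu)\,d\Pi_b(\rho)$ satisfies
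\begin{itemize}
\item[(i)] $r_b(\zeta_b)\le c$ and $r_b(\zeta_{3-b})\ge(\beta_p^p-\eps)c$ for $b=1,2$;
\item[(ii)] $\frac12(r_1(\nu)+r_2(\nu))\ge(\alpha_p^p-\eps)c$ for all $\nu\in\Pc([0,\ell])$.
\end{itemize}
\end{lemma}

\begin{proof}
We describe measures by their quantile functions and use \eqref{quantile}.

Let $p\le2$. Split $(0,1)$ into three intervals of lengths $m,c,m$, and write $(x,y,z)$ for the quantile function with these three values. Set $\zeta_1:=(0,0,2)$, $\zeta_2:=(0,2,2)$ and $s:=c/(m+c)$. Under $\Pi_1$, take $(1,1,2)$ with probability $s$ and $\zeta_1$ otherwise. Under $\Pi_2$, take $(0,1,1)$ with probability $s$ and $\zeta_2$ otherwise. Both means equal $m\delta_0+c\delta_1+m\delta_2$, and
\[
r_b(\zeta_b)=c,\qquad r_b(\zeta_{3-b})=c\big(1+(1-s)2^p\big).
\]
For (ii), let $y$ be the value of $Q_\nu$ at a given level. On the middle interval, the average cost is at least $\frac{1-s}2(|y|^p+|2-y|^p)\ge1-s$. On the first interval, it is $(1-\frac s2)|y|^p+\frac s2|1-y|^p$. Treating $y\ge s^{1/p}$ and $y<s^{1/p}$ separately shows that this is at least $\frac s2(1-s^{1/p})^p$. The last interval is symmetric. As $ms=c(1-s)$, the total is at least $c(1-s)\big(1+(1-s^{1/p})^p\big)$. A small enough $c$ gives (i) and (ii).

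Let $p\ge2$. Take $\zeta_1$ uniform on $\{2,6,\dots,4J-2\}$. Let $\zeta_2$ put mass $1/J$ on each of $4,8,\dots,4J-4$ and mass $1/(2J)$ on each of $1$ and $4J-1$. Under $\Pi_b$, shift all even atoms of $\zeta_b$ by a common random sign. Both means are uniform on $\{1,3,\dots,4J-1\}$, and $r_b(\zeta_b)\le c:=1$.

At every level in $(\frac1{2J},1-\frac1{2J})$, the quantiles of $\zeta_1$ and $\zeta_2$ are $z-1$ and $z+1$ in some order, for an odd integer $z$. Hence $r_b(\zeta_{3-b})\ge(1-\frac1J)\frac{1+3^p}2$. Under $\frac12(\Pi_1+\Pi_2)$, the quantile at that level is $z-2$, $z$ or $z+2$ with probabilities $\frac14,\frac12,\frac14$. Its expected cost to any $y$ is at least $2^{p-1}$, by convexity. A large enough $J$ gives (i) and (ii).
\end{proof}

We now place translates of the segment $[0,\ell]\times\{0\}^{d-1}$ in $\R^d$, identifying each with $[0,\ell]$. If they are far enough apart, a learner gains nothing by moving mass between them.

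\begin{lemma}\label{lem:local}
Let $I_1,\dots,I_J$ be such translates, at mutual distances at least $4\ell$. For any compactly supported $\nu\in\Pc(\R^d)$, there exist $\nu^{(j)}\in\Pc(I_j)$, depending only on $\nu$, such that
\[
W_p^p\Big(\frac1J\sum_j\rho_j,\nu\Big)\ge\frac1J\sum_jW_p^p(\rho_j,\nu^{(j)})\qquad\forall\rho_j\in\Pc(I_j).
\]
If $\nu$ gives mass $1/J$ to each $I_j$, then $\nu^{(j)}$ is its normalized restriction to $I_j$.
\end{lemma}

\begin{proof}
Partition $\R^d$ into Borel cells $V_j$ of points whose nearest segment is $I_j$, and set $m_j:=\nu(V_j)$. Let $\nu^{(j)}$ be the image of $\nu(\,\cdot\mid V_j)$ under the projection onto $I_j$, or any fixed measure on $I_j$ if $m_j=0$.

Take an optimal plan $\gamma$ and set $g_j:=\gamma(I_j\times V_j)$. Restrict $\gamma$ to $I_j\times V_j$, project its second coordinate, and divide by $\max\{1,Jm_j\}$. This does not increase the cost, and the resulting marginals are dominated by $\rho_j/J$ and $\nu^{(j)}/J$. The missing mass is at most $(1/J-g_j)+(m_j-g_j)$, and it can be matched at cost at most $\ell^p$ per unit. Summed over $j$, these completions cost at most $2\ell^p(1-\sum_jg_j)$. The discarded part of $\gamma$ has mass $1-\sum_jg_j$ and travels at least $2\ell$, so its cost is at least as large.
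\end{proof}

The two priors can be distinguished once two samples fall on the same segment. To delay this, we use moment matching, a standard tool for lower bounds \cite{WY20}, in a form based on the signed de Finetti representation \cite{KS06}. Call a union of $L$ disjoint segments a {\it block}. Let $\Pi_b^L$ be the law of $\frac1L\sum_j\rho_j$, where the $\rho_j\sim\Pi_b$ are independent and placed on these segments.

\begin{lemma}\label{lem:match}
For an integer $h\ge1$, set $C_h:=h(h-1)(2h)^h$. There exist finitely supported nonnegative measures $\Lambda_1,\Lambda_2$ on the distributions over the block, with equal mass $\lambda\le C_h/L$, such that $\widetilde\Pi_b:=(\Pi_b^L+\Lambda_b)/(1+\lambda)$ satisfy
\[
\int\rho^{\otimes s}\,d\widetilde\Pi_1(\rho)=\int\rho^{\otimes s}\,d\widetilde\Pi_2(\rho),\qquad s=1,\dots,h.
\]
\end{lemma}

\begin{proof}
Let $P_b:=\int\rho^{\otimes h}d\Pi_b^L(\rho)$. Given that the $h$ draws fall on distinct segments, their law does not depend on $b$. Hence $\|P_1-P_2\|_1\le h(h-1)/L$. By polarization, the symmetrization of $\delta_{x_1}\otimes\dots\otimes\delta_{x_h}$ equals
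\[
\frac1{h!}\sum_{\emptyset\ne E\subseteq\{1,\dots,h\}}(-1)^{h-|E|}|E|^h\Big(\frac1{|E|}\sum_{t\in E}\delta_{x_t}\Big)^{\otimes h}.
\]
As $P_1-P_2$ is symmetric, it therefore equals $\int\rho^{\otimes h}d\Lambda(\rho)$ for a finitely supported signed measure $\Lambda$ with $\|\Lambda\|_1\le C_h/L$. Its total mass is zero. Let $\Lambda_2$ and $\Lambda_1$ be the positive and negative parts of $\Lambda$. This proves the case $s=h$, and the others follow by taking marginals.
\end{proof}

Let $a^*$ denote $\alpha_p$ when all learners are allowed, and $\beta_p$ when only proper ones are. Fix $1\le a<a^*$ and $a':=(a+a^*)/2$. Apply Lemma~\ref{lem:gadget} with $\eps:=(a^*)^p-(a')^p$, and set $\tau:=(a'-a)c^{1/p}/9$. Consider $N$ translates of a block of diameter $\Delta$, such that all $J:=NL$ segments are at least $4\ell$ apart. For $b=1,2$, let the candidate $\nu_b$ be the average of the copies of $\zeta_b$ on these segments.

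\begin{proposition}\label{prop:lower}
There is $n_0$, depending only on $a$ and $p$, with the following property. Suppose that
\begin{equation}\label{conditions}
n\ge n_0,\qquad N^h\ge20\,n^{h+1},\qquad\Big(\frac{C_h}L+\frac nN\Big)\Delta^p\le\frac{\tau^p}{20}.
\end{equation}
Then, for every allowed learner, there is a $\mu$ supported on the segments such that
\[
\P\big(W_p(\mu,\hat\mu)\ge a\cdot\opt+\tau\big)>1/3.
\]
\end{proposition}

\begin{proof}
Under $\P_b$, let $\mu$ be the average of $N$ independent draws from $\widetilde\Pi_b$, one per block, and then sample from $\mu$. The block labels of the samples are uniform and independent of $\mu$. With probability at least $1-n^{h+1}/N^h\ge\frac{19}{20}$, no block receives more than $h$ samples. Given such labels, the law of the samples does not depend on $b$, by Lemma~\ref{lem:match}. The laws of $\hat\mu$ under $\P_1$ and $\P_2$ are thus within $\frac1{20}$ in total variation.

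Set $R_b:=\frac1J\sum_jr_b(\hat\mu^{(j)})$, with $\hat\mu^{(j)}$ from Lemma~\ref{lem:local}. By Lemma~\ref{lem:gadget}, every allowed output has $\max\{R_1,R_2\}\ge(a')^pc$. We can therefore fix $b$ such that
\begin{equation}\label{wrong}
\P_b\big(R_b\ge(a')^pc\big)\ge\tfrac{19}{40}.
\end{equation}

Define $\mu^0$ from $\mu$ by redrawing, independently from $\Pi_b^L$, every block that received a sample or was drawn from $\Lambda_b$. Then $\mu^0=\frac1J\sum_j\rho_j$, where the $\rho_j\sim\Pi_b$ are independent of each other and of $\hat\mu$. Moreover, $\E W_p^p(\mu,\mu^0)\le(\lambda+n/N)\Delta^p$. By \eqref{conditions} and Markov's inequality, $W_p(\mu,\mu^0)\le\tau$ with probability at least $\frac{19}{20}$.

By Lemma~\ref{lem:local} and convexity, respectively,
\[
W_p^p(\mu^0,\hat\mu)\ge\frac1J\sum_jW_p^p(\rho_j,\hat\mu^{(j)}),\qquad W_p^p(\mu^0,\nu_b)\le\frac1J\sum_jW_p^p(\rho_j,\zeta_b).
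\]
Given $\hat\mu$, each right-hand side is an average of $J\ge n$ independent terms in $[0,\ell^p]$. The means are $R_b$ and $r_b(\zeta_b)\le c$. With $n_0:=40(\ell/\tau)^{2p}$, Chebyshev's inequality places both within $\tau^p$ of their means with probability at least $\frac{19}{20}$.

In view of \eqref{wrong}, with probability at least $\frac{15}{40}>\frac13$ we have
\[
W_p(\mu,\hat\mu)\ge a'c^{1/p}-2\tau\quad\text{and}\quad\opt\le c^{1/p}+2\tau.
\]
As $a\le3$, these imply $W_p(\mu,\hat\mu)-a\cdot\opt\ge9\tau-8\tau=\tau$. Averaging over the prior gives a fixed $\mu$ as required.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $p\ge1$ and $M\ge2$. Let $(\Rc,a^*)$ be either $(\Rc^{\rm imp},\alpha_p)$ or $(\Rc^{\rm pr},\beta_p)$.
\begin{itemize}
\item[(i)] If $a\ge a^*$, then for all $n$ and $d$,
\[
\tfrac1{16}\,n^{-1/(2p)}\le\Rc_{n,d}(a)\le50\big(\ln(3M)/n\big)^{1/(2p)}.
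\]
\item[(ii)] If $1\le a<a^*$, then $\Rc_{n,d}(a)=n^{-1/\max\{d,2p\}+o(1)}$ as $n\to\infty$, for every fixed $d$.
\item[(iii)] If $1\le a<a^*$, there exist $\eps_0>0$ and $n_1$, depending only on $a$ and $p$, such that $\Rc_{n,d}(a)\ge\eps_0$ whenever $n_1\le n\le2^{d/2}/5$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The upper bound is Theorem~\ref{thm:upper}. The lower bound holds for every $a\ge1$. Indeed, take two candidates on a pair of antipodal points of $K$, with masses $(\frac12,\frac12)$ and $(\frac12+s,\frac12-s)$, where $s:=1/(8\sqrt n)$. Their $W_p$ distance is $s^{1/p}$. By Pinsker's inequality, their $n$-fold products are within $1/\sqrt{32}<\frac13$ in total variation. If $\mu$ is either candidate, then $\opt=0$, so a remainder below $s^{1/p}/2$ would distinguish the two with probability $2/3$. This is impossible.

(ii) A candidate closest to $\mu_n$ has error at most $\opt+2W_p(\mu,\mu_n)$. The upper bound thus follows from Remark~\ref{rem:empirical} and Markov's inequality. For $d\le2p$, the lower bound was just proved.

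Let $d>2p$ and fix $h$. Translate the segment by the points of $5\ell\{0,\dots,lm-1\}^d$, and group the translates into $N=m^d$ cubic blocks of $L=l^d$ segments. Then $\Delta\le5\ell l\sqrt d$. Since $d>p$, we can fix $l$ such that $C_h\Delta^p/L\le\tau^p/40$. Take $m:=\lceil(20n^{h+1})^{1/(hd)}\rceil$. As $n/N\to0$, \eqref{conditions} holds for all large $n$. The segments lie in a ball of diameter $5\ell lm\sqrt d$. Rescaling this ball to $K$, Proposition~\ref{prop:lower} gives
\[
\Rc_{n,d}(a)\ge\frac\tau{5\ell lm\sqrt d}\ge c'\,n^{-(1+1/h)/d},
\]
with $c'>0$ independent of $n$. As $h$ is arbitrary, the claim follows.

(iii) By comparing volumes, a maximal $5\ell$-separated subset of a ball of radius $10\ell$ has $N\ge2^d\ge25n^2$ points. Translate the segment by these points and take $h=L=1$. Then $C_h=0$ and $\Delta=\ell$, so \eqref{conditions} holds once $n$ exceeds a constant depending only on $a$ and $p$. All segments lie in a ball of diameter $22\ell$, and we may take $\eps_0:=\tau/(22\ell)$.
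\end{proof}

\subsection{Discussion: Does the Euclidean Norm Matter?}
The upper bounds use the Euclidean norm only in the proof of Theorem~\ref{thm:moment}, where $|v|^p$ is written as an average of $p$-th powers of linear functionals. Theorem~\ref{thm:upper} therefore holds for every norm that embeds isometrically into $L^p$, such as the $\ell^p$ norm. On an arbitrary compact metric space, the triangle inequality can replace Theorem~\ref{thm:moment}, and Algorithm~\ref{alg} then gives the factors $2$ and $3$. We have not determined the optimal factors for norms that do not embed into $L^p$.

Our results concern sample size only. Each round of Algorithm~\ref{alg} solves linear programs whose size is polynomial in $M$ and $|\Xc|$, but the net $\Xc$ can be exponentially large in $d$.

\end{document}
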